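\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\title{The Cost of Cold Start in Pay-per-Click Auctions:\\ Optimal Gap-Dependent Regret for Every Visibility Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that ranks new ads loses revenue while it learns their click-through rates (CTR). For $K$ ads in $K$ slots with known visibilities $\gamma$, Soboleva et al.\ state a bound of order $KC(\gamma)\ln T/\Delta_{min}$ on this loss, where $\Delta_{min}$ is the revenue gap of the second-best ranking.

We replace $KC(\gamma)\ln T$ by an explicit quantity $\Psi$ and show that it is the right one. An index algorithm with a separate exploration bonus for each slot has regret $O(P_{max}^2\Psi/\Delta_{min})$, without knowing the horizon or the gap. For every profile $\gamma$ and every horizon $T\ge P_{max}^2/\Delta_{min}^2$, no algorithm can improve this guarantee by more than an absolute constant.

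The quantity $\Psi$ has a bound that does not involve $K$, and it stays bounded as $T\to\infty$ whenever the last slot is visible. It is of order $1$ for harmonic and geometric visibilities, and of order $\ln^2K/K$ for linear ones.
\end{abstract}

\section{Introduction}

In a pay-per-click (PPC) auction, the revenue-maximizing ranking sorts ads by price times CTR. The CTR of a new ad is unknown, and the rate at which the platform learns it depends on the slot that the ad receives. An ad that is unlucky at first moves down the page, where its estimate is corrected slowly. Moving it up again speeds up learning but displaces other ads.

Soboleva et al.\ \cite{sob} model this cold start problem as a multi-armed bandit (MAB) under the position-based model (PBM), with all $K$ ads shown in every round. Their main theorem states that the algorithm AuctionUCB-PBM satisfies
\begin{equation}\label{eq:old}
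\E[R(T)]\le\frac{\pi^2}{3}K\Delta_{max}+\frac{64KC(\gamma)P_{max}}{\Delta_{min}}\ln T,\qquad
C(\gamma)=\min_{l}\Big[\frac1l\Big(\sum_{k\le K}\gamma_k\Big)^2+\Big(\sum_{k\le l}\gamma_k\Big)^2\Big].
\end{equation}
Here $\Delta_{min}$ and $\Delta_{max}$ are the smallest and largest gaps of a suboptimal ranking, and $P_{max}$ is the largest price.\footnote{Multiplying all prices by $s$ multiplies the regret by $s$ but leaves the second term of \eqref{eq:old} unchanged, so $P_{max}$ should be squared there. We make all comparisons at $P_{max}=\gamma_1=1$. Our proofs use no result from \cite{sob}.} The bound grows with the horizon, and at least linearly with the length of the page. We determine how much of this loss is necessary. Our contributions are the following.
\begin{itemize}
\item We introduce \textbf{SlotUCB-PBM}. It gives an ad a bonus for slot $l$ only if the ad has had less exposure than slot $l$ would have provided.
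\item We prove that its regret is $O(P_{max}^2\Psi/\Delta_{min})$ at every horizon, with no additive term (Theorem 1). Up to an absolute constant, this improves \eqref{eq:old} by a factor of at least $KC(\gamma)$ on every instance. The factor is at least $KC(\gamma)\ln T$ when neighbouring visibilities have bounded ratios. We also give a finer bound in terms of individual prices and gaps.
\item We prove a matching lower bound for each profile $\gamma$ separately (Theorem 2). It applies to all algorithms, including those that know $T$ and the gap.
\end{itemize}

The closest earlier results are \cite{lagree,degenne,saritac}. They already show that regret can be bounded in time when every arm keeps receiving feedback, and \cite{degenne} shows that the rate of this free feedback enters logarithmically. What is new here is the exact order of the regret of ranking, as a function of the whole profile. In particular, the lowest visibility is not the governing parameter. For $\gamma_l=2^{1-l}$ the optimal coefficient is of order $1$, although $\ln(1/\gamma_K)$ is of order $K$.

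\section{Related Work}
Four lines of research bear on our results.

\textit{PBM.} Lagr\'ee et al.\ \cite{lagree} consider unit prices and $L$ slots with known visibilities. The factor $C(\gamma)$ originates in their analysis of PBM-UCB. It also appears in the recent finite-time bound of \cite{yasuda}, where browsing depth is observed. The logarithmic term of their second algorithm, PBM-PIE, is a sum over the items outside the optimal list, and so is their lower bound. For $L=K$ both sums are empty. The upper bound then consists of problem-dependent constants, and the lower bound is zero. The same lower-order cost is invisible in the asymptotic results of \cite{vorobev}. Unknown visibilities are treated in \cite{komiyama,toprank,chen}, with gap-dependent bounds that grow as $\ln T$.

\textit{PPC auctions.} Feng et al.\ \cite{feng} study CTR learning with one slot. We use the multi-slot model of \cite{sob}, in which prices are fixed and known.

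\textit{Bounded regret.} Sar{\i}ta\c{c} and Tekin \cite{saritac} and H\"uy\"uk and Tekin \cite{huyuk} obtain horizon-free bounds for combinatorial bandits in which every arm is observed with probability at least $p^*>0$. These bounds deteriorate as $p^*\to0$. Degenne et al.\ \cite{degenne} study one pull per round with free observations at rate $\epsilon$. They identify the order $\sum_i\ln(1/\epsilon)/\Delta_i$, up to further logarithmic terms.

\textit{Proof techniques.} Our bonus is a slot-dependent form of the MOSS bonus \cite{moss,anytime}, and we control underestimation by the peeling argument used for MOSS. Writing the regret as twice an upper estimate minus a lower estimate is a known device; see \cite{wang}, and \cite{chen} for the PBM. The first half of our lower bound adapts the two-point argument of Bubeck et al.\ \cite{bpr}. The second half uses a maximal function \cite{hl} and a square function, both standard in harmonic analysis.

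\section{Problem Formulation}

\subsection{Preliminaries}
There are $K\ge2$ ads and $K$ slots. The visibilities $1\ge\gamma_1>\dots>\gamma_K\ge0$ and the prices $P_k>0$ are known. The CTRs $\theta_k\in[0,1]$ are unknown. The value of ad $k$ is $v_k=P_k\theta_k$. As in \cite{sob}, the values are distinct, and the analysis labels the ads so that $v_1>\dots>v_K$. The learner does not know this order.

For $l<K$ and $1\le i<j\le K$, put
\[
d_l=\gamma_l-\gamma_{l+1},\qquad \lambda_l=\ln\frac{\gamma_l}{\gamma_{l+1}},\qquad W_{ij}=\sum_{l=i}^{j-1}\frac1{d_l}.
\]
We use $x/0=\infty$ for $x>0$, and $\ln_+x=\max(\ln x,0)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:W}
\gamma_iW_{ij}\ge(j-i)^2.
\end{equation}

\subsection{MAB Setting}
\subsubsection{Setting}
In round $t$ the learner picks an ordering $a(t)$ of the ads. Let $\pi_k(t)$ be the slot of ad $k$, and let $w_k(t)=\gamma_{\pi_k(t)}$. Given the past and $a(t)$, the clicks $X_k(t)$ are independent Bernoulli variables with means $w_k(t)\theta_k$. The learner sees only the clicks and earns $\sum_kP_kX_k(t)$.

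\subsubsection{Regret}
An ordering $a$ with slots $(\pi_k)$ has gap $\Delta_a=\sum_k(\gamma_k-\gamma_{\pi_k})v_k$, and the regret is $R(T)=\sum_{t\le T}\Delta_{a(t)}$. Summation by parts gives
\begin{equation}\label{eq:abel}
\Delta_a=\sum_{l<K}d_l\,\rho_l(a),\qquad \rho_l(a)=\sum_{k\le l}v_k-\sum_{k:\,\pi_k\le l}v_k.
\end{equation}
Each $\rho_l(a)$ is either zero or at least $v_l-v_{l+1}$. Swapping ads $l$ and $l+1$ in the optimal ordering costs exactly $d_l(v_l-v_{l+1})$. Hence
\begin{equation}\label{eq:dmin}
\Delta_{min}=\min_{l<K}d_l(v_l-v_{l+1}),\qquad\text{and so}\qquad v_i-v_j\ge\Delta_{min}W_{ij}.
\end{equation}

\subsubsection{Arm Mean Estimator}
Let $S_k(t)=\sum_{s<t}X_k(s)$ count clicks and $N_k(t)=\sum_{s<t}w_k(s)$ count effective impressions. We use
\[
n_k(t)=1+N_k(t),\qquad \hat\theta_k(t)=\min\{1,\,S_k(t)/n_k(t)\}.
\]

\noindent\textbf{Proposition 1.} \textit{For every algorithm, every ad $k$ and all $u,x>0$,}
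\begin{align*}
\PP\big(\exists t:\ n_k(t)\ge u,\ \hat\theta_k(t)>\theta_k+x\big)&\le e^{-ux^2/2},\\
\PP\big(\exists t:\ n_k(t)\ge u,\ \hat\theta_k(t)<\theta_k-x\big)&\le e^{1-ux^2/2}.
\end{align*}
\textbf{Proof.} Drop the index $k$, and let $q=\theta+x$ or $q=\theta-x$, respectively. The event is null unless $\theta>0$ and $0<q<1$. Put $\zeta=\ln(q/\theta)$. A click at visibility $w$ satisfies $\E e^{\zeta X}=1+w(q-\theta)\le e^{w(q-\theta)}$. Thus $\exp(\zeta S(t)-(q-\theta)N(t))$ is a supermartingale that starts at $1$. At a time $t$ witnessing the event we have $\zeta S\ge\zeta qn$, so the exponent is at least
\[
n\big(q\ln(q/\theta)-q+\theta\big)+(q-\theta)\ge ux^2/2+(q-\theta).
\]
Here we used that the function in the first bracket and its derivative vanish at $q=\theta$, while its second derivative is $1/q\ge1$. Ville's maximal inequality gives both claims. \hfill$\square$

\section{Slot-Dependent UCB Strategy under PPC System}

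The index of ad $k$ for a slot of visibility $\xi$ is
\begin{equation}\label{eq:index}
U_k(t,\xi)=\hat\theta_k(t)+b_k(t,\xi),\qquad b_k(t,\xi)=\sqrt{\frac{8}{n_k(t)}\ln_+\frac{\xi t}{n_k(t)}}.
\end{equation}
Slots are filled from the top. Slot $l$ goes to the unplaced ad with the largest $P_kU_k(t,\gamma_l)$. The bonus compares the ad's actual exposure with $\gamma_lt$, the exposure of a permanent occupant of slot $l$. An ad that has settled in a slot therefore has no bonus for that slot, and only a small bonus for slots of similar visibility.

\subsection{Regret Analysis}
For $\tau>0$ define $\Psi(\gamma,\tau)=J+V$, where
\begin{equation}\label{eq:psi}
J=\sum_{l<K}d_l\,\mu_l,\qquad \mu_l=\min\Big\{\lambda_l,\ \ln\Big(1+\frac{\tau}{d_l}\Big)\Big\},\qquad
V=\sum_{i<j}\frac{d_i+d_{j-1}}{\gamma_iW_{ij}}.
\end{equation}
The term $J$ is the cost of separating neighbouring ads. The term $V$ covers the earlier period in which whole groups of ads are still indistinguishable.

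\medskip\noindent\textbf{Theorem 1.} \textit{For every instance and every $T\ge1$, SlotUCB-PBM satisfies}
\begin{equation}\label{eq:inst}
\E[R(T)]\le5300\sum_{i<j}\frac{P_i^2\,d_{j-1}}{\gamma_i(v_i-v_j)}
+600\sum_{i<j}\frac{P_j^2}{v_i-v_j}\min\Big\{\lambda_i,\ \ln\Big(e+\frac{\gamma_iT(v_i-v_j)^2}{P_j^2}\Big)\Big\}.
\end{equation}
\textit{Consequently, for all $P\ge P_{max}$ and $0<\Delta\le\Delta_{min}$,}
\begin{equation}\label{eq:main}
\E[R(T)]\le13200\,\frac{P^2}{\Delta}\,\Psi\Big(\gamma,\frac{T\Delta^2}{P^2}\Big).
\end{equation}
\textbf{Proof.} The full proof is in Appendix A; its plan is as follows. By \eqref{eq:abel}, regret arises when two ads cross the boundary between slots $l$ and $l+1$ in opposite directions. We charge the loss to their index errors and obtain three terms for each ad. The first is due to underestimation. The second is due to noise and to the bonus that the ad would have if it had spent its time near its correct slot. The third is the extra bonus caused by $M$ rounds in much less visible slots. It grows like $\sqrt M$, while those rounds themselves produce regret linear in $M$, so it can be absorbed. \hfill$\square$

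\medskip\noindent\textbf{Corollary 1.} \textit{For every instance and every $T\ge1$, SlotUCB-PBM satisfies}
\[
\E[R(T)]\le13200\,\frac{\gamma_1P_{max}^2}{\Delta_{min}}\Big(\frac{\pi^2}{3}+\min\Big\{\ln(1+T),\ \max_{l<K}\ln\frac{\gamma_l}{\gamma_{l+1}}\Big\}\Big).
\]
\textbf{Proof.} Take $P=P_{max}$ and $\Delta=\Delta_{min}$. Since $\sum_ld_l\le\gamma_1$, inequality \eqref{eq:W} gives $V\le\gamma_1\pi^2/3$. By \eqref{eq:dmin} we have $\Delta\le d_lP$, so $\tau/d_l\le T$ for $\tau=T\Delta^2/P^2$. \hfill$\square$

\medskip\noindent\textbf{Theorem 2.} \textit{Fix any profile $\gamma$, and let $P,\Delta>0$ and $T$ satisfy}
\[
\Delta\le\frac{P}{4W_{1K}},\qquad T\ge\frac{P^2}{\Delta^2}\max_{l<K}\frac{d_l^2}{\gamma_l}.
\]
\textit{For every algorithm there is an instance with all prices equal to $P$, CTRs in $[1/4,3/4]$ and $\Delta_{min}\ge\Delta$, on which}
\[
\E[R(T)]\ge10^{-6}\,\frac{P^2}{\Delta}\,\Psi\Big(\gamma,\frac{T\Delta^2}{P^2}\Big).
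\]
\textbf{Proof.} The full proof is in Appendix B. Simultaneous two-point tests on disjoint pairs of neighbouring slots give the term $J$. A random assignment of closely spaced values gives a local, symmetric version $V_0$ of $V$. A deterministic inequality then shows that $J$ and $V_0$ together control $V$. \hfill$\square$

\medskip
In the range of Theorem 2, the best worst-case regret over instances with $P_{max}\le P$ and $\Delta_{min}\ge\Delta$ is therefore $\Theta(P^2\Psi/\Delta)$, with absolute constants. By \eqref{eq:dmin}, no such instance exists when $\Delta>P/W_{1K}$, so all feasible gaps are covered up to a factor of $4$. The condition on $T$ holds whenever $T\ge P^2/\Delta^2$.

\subsection{Algorithm}
Algorithm 1 gives the procedure. It needs no warm start and no horizon, and it evaluates $O(K^2)$ indices per round.

\begin{algorithm}[h]
\caption{SlotUCB-PBM}
\textbf{Input}: prices $P_1,\dots,P_K$ and visibilities $\gamma_1>\dots>\gamma_K$
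\begin{algorithmic}[1]
\STATE Set $S_k=0$ and $n_k=1$ for every ad $k$
\FOR{$t=1,2,\dots$}
\FOR{$l=1,\dots,K$}
\STATE Give slot $l$ to an unplaced ad that maximizes $P_kU_k(t,\gamma_l)$, as defined in \eqref{eq:index}
\ENDFOR
\STATE Display the ordering and observe the clicks $X_k(t)$
\STATE Add $X_k(t)$ to $S_k$ and $w_k(t)$ to $n_k$, for every ad $k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Examples}
The table compares the orders of the coefficient of $1/\Delta_{min}$, with $P_{max}=1$ and $\tau=T\Delta_{min}^2$.

\begin{center}
\begin{tabular}{lll}
\toprule
Visibility profile & $KC(\gamma)\ln T$ in \eqref{eq:old} & $\Psi(\gamma,\tau)$\\
\midrule
Geometric, $\gamma_l=2^{1-l}$ & $K\ln T$ & $1$\\
Harmonic, $\gamma_l=1/l$ & at least $K\ln T$ & $1$\\
Linear, $\gamma_l=(K+1-l)/K$ & $K^{7/3}\ln T$ & $(\ln K)^2/K$\\
Two slots, $\gamma=(1,\epsilon)$, $\epsilon\le1/2$ & $\ln T$ & $\min\{\ln(1/\epsilon),\ln(2+\tau)\}$\\
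\bottomrule
\end{tabular}
\end{center}

In the first two rows, $J\le\ln2$ and $1/2\le V\le\pi^2/3$. In the third row, $W_{ij}=K(j-i)$, which gives
\[
V=\frac2K\sum_{m=2}^K\frac1m\sum_{q<m}\frac1q,\qquad J\le\frac{\ln K}{K}.
\]
In the last row $V\in[1/2,2]$, while $J$ can be arbitrarily large. Neither term of $\Psi$ can therefore be dropped.

\section{Conclusion}
We have determined the cost of cold start in the model of \cite{sob}, up to absolute constants, in terms of the visibility profile, the largest price, the minimum gap and the horizon. One anytime index rule attains it for all profiles.

The numerical constants are large, and we have not optimized them or run experiments. Optimality is claimed for \eqref{eq:main} over the class of instances with a given gap, and not for \eqref{eq:inst} on each single instance. For horizons shorter than those in Theorem 2, we prove only the upper bound.

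\appendix
\section{Proof of Theorem 1}

Fix an ordering $a$. Ad $k$ is \emph{demoted} if $\pi_k>k$ and \emph{promoted} if $\pi_k<k$. It \emph{crosses} boundary $l$ if $k\le l<\pi_k$ or $\pi_k\le l<k$. Its \emph{charge} is
\[
\phi_k=\sum_{l\text{ crossed by }k}d_l\,\delta_{k,l},\qquad
\delta_{k,l}=\begin{cases}v_k-v_{l+1},&l\ge k,\\ v_l-v_k,&l<k.\end{cases}
\]

\noindent\textbf{Fact 1.} \textit{The charges of the demoted ads sum to at most $\Delta_a$, and so do the charges of the promoted ads.}

\noindent\textbf{Proof.} Equally many ads cross boundary $l$ in each direction. Match them in pairs $(i,j)$ with $i\le l<j$. Then $\rho_l(a)$ is the sum of $v_i-v_j$ over these pairs, and $v_i-v_j\ge\max(\delta_{i,l},\delta_{j,l})$. Now apply \eqref{eq:abel}. \hfill$\square$

\medskip
Define the errors
\[
Z_k(t)=(\hat\theta_k(t)-\theta_k)_+,\qquad D_k(t,\xi)=(\theta_k-U_k(t,\xi))_+,\qquad \bar D_k(t)=\frac1{\gamma_k}\int_0^{\gamma_k}D_k(t,\xi)\,d\xi.
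\]
The last one is needed only for $k<K$, where $\gamma_k>0$.

\medskip\noindent\textbf{Fact 2.} \textit{In every round of SlotUCB-PBM,}
\[
\Delta_{a(t)}\le\sum_{k\text{ demoted}}P_k(\gamma_k-w_k)\bar D_k(t)+\sum_{k\text{ promoted}}P_k(w_k-\gamma_k)\big(Z_k(t)+b_k(t,w_k)\big).
\]
\textbf{Proof.} Let $(i,j)$ be a pair matched at boundary $l$. Ad $i$ was still available when ad $j$ was placed, and $w_j\ge\gamma_l$. The index is nondecreasing in $\xi$, so
\[
P_jU_j(t,w_j)\ge P_iU_i(t,w_j)\ge P_iU_i(t,\gamma_l).
\]
Therefore $v_i-v_j\le P_iD_i(t,\gamma_l)+P_j(Z_j(t)+b_j(t,w_j))$. Multiply by $d_l$ and sum over pairs and boundaries. Since $D_i(t,\cdot)$ is nonincreasing,
\[
\sum_{l=i}^{\pi_i-1}d_lD_i(t,\gamma_l)\le\int_{w_i}^{\gamma_i}D_i(t,\xi)\,d\xi\le(\gamma_i-w_i)\bar D_i(t).\tag*{$\square$}
\]

\noindent\textbf{Decomposition.} Fix an ad $k$ and drop its index from $w,n,\pi,Z,D,b$. Let $\mathcal T^-$ and $\mathcal T^+$ be the sets of rounds $t\le T$ in which it is demoted and promoted, respectively. Put
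\[
y_l=\frac{\delta_{k,l}}{P_k},\qquad A_k=\sum_{l=k}^{K-1}\frac{d_l}{\gamma_ky_l},\qquad B_k=\sum_{l<k}\frac{\min\{\lambda_l,\ln(e+\gamma_lTy_l^2)\}}{y_l}.
\]
For $t\in\mathcal T^+$ we have $b(t,w)\le b'+b''$, where
\[
(b')^2=\frac8n\min\Big\{\ln\frac{4w}{\gamma_k},\ \ln_+\frac{wT}{n}\Big\},\qquad (b'')^2=\frac8n\ln_+\frac{\gamma_kt}{4n}.
\]
Indeed, $\ln_+(wt/n)$ is at most $\ln(4w/\gamma_k)+\ln_+(\gamma_kt/(4n))$, and also at most $\ln_+(wT/n)$.

Write $\Delta_a=2\Delta_a-\Delta_a$. Bound $2\Delta_a$ by Fact 2, and use $\Delta_a\ge\frac12\sum_k\phi_k$ from Fact 1. This gives
\begin{equation}\label{eq:dec}
R(T)\le\sum_kP_k\big(R_{k,1}+R_{k,2}+R_{k,3}\big),
\end{equation}
where
\begin{align*}
R_{k,1}&=2\sum_{t\in\mathcal T^-}\sum_{l=k}^{\pi(t)-1}d_l\big(\bar D(t)-y_l/8\big)_+,\\
R_{k,2}&=2\sum_{t\in\mathcal T^+}\sum_{l=\pi(t)}^{k-1}d_l\Big[\big(Z(t)-y_l/8\big)_++\big(b'(t)-y_l/8\big)_+\Big],\\
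R_{k,3}&=2\sum_{t\in\mathcal T^+}w(t)b''(t)-\frac14\sum_{t\in\mathcal T^-}\sum_{l=k}^{\pi(t)-1}d_ly_l.
\end{align*}
The intervals $[N_k(t),N_k(t)+w(t))$ are disjoint, and each lies to the left of $n(t)$. So every nonincreasing $f\ge0$ satisfies
\begin{equation}\label{eq:count}
\sum_tw(t)f(n(t))\le\int_0^\infty f(u)\,du.
\end{equation}

\noindent\textbf{First Term.} Fix $t$ and $\xi>0$, and put $h=\xi t$. Let range $0$ be $n(t)\ge h/2$, and for $r\ge1$ let range $r$ be $h2^{-r-1}\le n(t)<h2^{-r}$. In range $r$ we have $b(t,\xi)^2\ge8r2^r\ln2/h$. If $D(t,\xi)>x$, then $\theta_k-\hat\theta_k(t)>x+b(t,\xi)$. Applying Proposition 1 in each range gives
\[
\PP\big(D(t,\xi)>x\big)\le e\sum_{r\ge0}4^{-r}\exp\big(-hx^22^{-r-2}\big).
\]
Integration against $3x^2\,dx$ yields
\[
\E D(t,\xi)^3\le6e\sqrt\pi\,h^{-3/2}\sum_{r\ge0}2^{-r/2}\le125\,(\xi t)^{-3/2}.
\]
By Minkowski's integral inequality, $(\E\bar D(t)^3)^{1/3}\le10/\sqrt{\gamma_kt}$. Markov's inequality then gives
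\[
\sum_{t\ge1}\PP\big(\bar D(t)>x\big)\le\int_0^\infty\min\Big\{1,\Big(\frac{100}{\gamma_kx^2t}\Big)^{3/2}\Big\}dt=\frac{300}{\gamma_kx^2}.
\]
Integrating over $x\ge y_l/8$ and summing over $l\ge k$, we get $\E R_{k,1}\le4800A_k$.

\medskip\noindent\textbf{Second Term.} For $x>0$, let $I(x)=\{l<k:y_l\le8x\}$. Only those $x$ with $I(x)\ne\emptyset$ will matter, and the integrals in \eqref{eq:layer} and \eqref{eq:second} run over them. For such $x$, the set $I(x)$ is an interval ending at $k-1$. Put
\[
\Gamma=\gamma_{\min I(x)},\qquad \eta=1-\frac{\gamma_k}{\Gamma},\qquad \Lambda=\min\Big\{\ln\frac{\Gamma}{\gamma_k},\ \ln(e+\Gamma Tx^2)\Big\}.
\]
These are deterministic functions of $x$, and $\eta\le\min(1,\Lambda)$. For $t\in\mathcal T^+$ and $z\ge0$,
\begin{equation}\label{eq:layer}
\sum_{l=\pi(t)}^{k-1}d_l(z-y_l/8)_+=\int\I\{z>x\}\big(\min(w,\Gamma)-\gamma_k\big)dx\le\int\I\{z>x\}\,\eta\min(w,\Gamma)\,dx.
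\end{equation}
We fix $x$ and sum the last integrand over $t$, first for $z=Z(t)$ and then for $z=b'(t)$.

The sum $\sum_{t\le T}w(t)\I\{Z(t)>x\}$ is at most the value of $n(t)$ in the last round $t\le T$ with $Z(t)>x$, and it is zero if there is no such round. By Proposition 1, its expectation is at most $\int_0^\infty e^{-ux^2/2}du=2/x^2$.

Next suppose that $b'(t)>x$, and put $s=n(t)x^2/8$. Then $e^s<4w/\gamma_k$ and $e^s<wT/n$. The first inequality gives $\Gamma/w\le(4\Gamma/\gamma_k)e^{-s}$. If $s\ge1$, then $1/n\le x^2$, and the second gives $\Gamma/w\le\Gamma Tx^2e^{-s}$. If $s<1$, then $1\le e\cdot e^{-s}$. In all cases,
\[
\min(w,\Gamma)\le w\min\{1,\,4e^{\Lambda-s}\}.
\]
By \eqref{eq:count},
\[
\sum_{t\in\mathcal T^+}\I\{b'(t)>x\}\min(w,\Gamma)\le\frac{8(\Lambda+\ln4+1)}{x^2}.
\]
Since $\eta(10+8\ln4+8\Lambda)\le30\Lambda$, the two estimates give
\begin{equation}\label{eq:second}
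\E R_{k,2}\le60\int\frac{\Lambda(x)}{x^2}\,dx.
\end{equation}

We claim that $\Lambda(x)\le\sum_{l\in I(x)}\min\{\lambda_l,\ln(e+\gamma_lTx^2)\}$. If every minimum equals $\lambda_l$, the sum is $\ln(\Gamma/\gamma_k)$. Otherwise let $l$ be the first index at which it does not. The sum is then at least $\ln(\Gamma/\gamma_l)+\ln(e+\gamma_lTx^2)\ge\ln(e+\Gamma Tx^2)$. This proves the claim.

Finally, $\ln(e+cx^2)\le\ln(e+cy^2)+2\ln_+(x/y)$ for $c,y>0$. Hence
\[
\int_{y/8}^\infty\frac{\min\{\lambda,\ln(e+cx^2)\}}{x^2}\,dx\le\frac{\min\{8\lambda,\ 8\ln(e+cy^2)+2\}}{y}\le\frac{10\min\{\lambda,\ln(e+cy^2)\}}{y}.
\]
It follows that $\E R_{k,2}\le600B_k$.

\medskip\noindent\textbf{Third Term.} If $\gamma_k=0$, then $b''=0$ and $R_{k,3}=0$. Otherwise, let $M$ be the number of rounds $t\le T$ with $w(t)\le\gamma_k/2$. For every $t\le T$ we have $n(t)\ge\gamma_k(t-M)/2$. If $b''(t)>0$, then $\gamma_kt>4n(t)$, and so $t<2M$. In particular, $R_{k,3}\le0$ when $M=0$, which covers $k=K$.

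Suppose that $M>0$. By \eqref{eq:count} with $h=\gamma_kM/2$,
\[
\sum_{t\in\mathcal T^+}w(t)b''(t)\le\int_0^h\sqrt{\frac8u\ln\frac hu}\,du=\sqrt{8\pi\gamma_kM}.
\]
Each of the $M$ rounds belongs to $\mathcal T^-$. In each of them, Cauchy--Schwarz gives
\[
\sum_{l=k}^{\pi(t)-1}d_ly_l\ge\frac{(\gamma_k-w(t))^2}{\sum_{l\ge k}d_l/y_l}\ge\frac{\gamma_k}{4A_k}.
\]
Therefore, on every sample path,
\[
R_{k,3}\le2\sqrt{8\pi\gamma_kM}-\frac{\gamma_kM}{16A_k}\le128\pi A_k\le403A_k.
\]
Substituting the three bounds in \eqref{eq:dec} gives $\E[R(T)]\le\sum_kP_k(5300A_k+600B_k)$, which is \eqref{eq:inst}.

\medskip\noindent\textbf{From \eqref{eq:inst} to \eqref{eq:main}.} Let $\tau=T\Delta^2/P^2$. Write $V=V'+V''$, where $V'$ has the numerators $d_i$ and $V''$ has the numerators $d_{j-1}$. By \eqref{eq:dmin}, the first sum in \eqref{eq:inst} is at most $P^2V''/\Delta$. We bound the second sum separately for each $i$.

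If $\gamma_{i+1}\ge\gamma_i/2$, then $\lambda_i\le2d_i/\gamma_i$. The terms with this $i$ are then at most $2P^2/\Delta$ times the corresponding terms of $V'$.

Now let $\gamma_{i+1}<\gamma_i/2$, so that $\gamma_i<2d_i$. The function $y\mapsto\ln(e+cy^2)/y$ is decreasing, because $\ln z\ge2-e/z>2-2e/z$ for $z\ge e$. Each term therefore decreases in $v_i-v_j$ and increases in $P_j$. With $q=j-i$, relations \eqref{eq:W} and \eqref{eq:dmin} give $v_i-v_j\ge\Delta q^2/\gamma_i$. The terms with this $i$ thus sum to at most $P^2/\Delta$ times
\[
\sum_{q\ge1}\frac{\gamma_i}{q^2}\min\Big\{\lambda_i,\ln\Big(e+\frac{q^4\tau}{\gamma_i}\Big)\Big\}
\le\gamma_i\sum_{q\ge1}\frac{\mu_i+1+4\ln q}{q^2}\le\gamma_i(2\mu_i+5.5)\le4d_i\mu_i+22\frac{d_i^2}{\gamma_i}.
\]
The quantity $d_i^2/\gamma_i$ is the term $j=i+1$ of $V'$. The second sum in \eqref{eq:inst} is therefore at most $(4J+22V')P^2/\Delta$, and \eqref{eq:main} follows. \hfill$\square$

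\section{Proof of Theorem 2}

By rescaling the prices we may take $P=1$, so that values equal CTRs and $\tau=T\Delta^2$. Fix an algorithm, possibly randomized. Let $R^*$ be its largest expected regret over the finitely many instances constructed below. All of them have CTRs in $[1/4,3/4]$ and $\Delta_{min}\ge\Delta$.

Bernoulli relative entropy satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. Consider CTR vectors $\theta,\theta'\in[1/4,3/4]^K$ and the two laws of the history up to and including the choice of $a(t)$. The chain rule gives
\begin{equation}\label{eq:kl}
\mathrm{KL}_t(\theta,\theta')\le6\sum_k(\theta_k-\theta_k')^2\,\E_\theta N_k(t).
\end{equation}
We use two standard inequalities for an event $E$ \cite[Chapter 14]{book}. Pinsker's inequality is $|\PP(E)-\PP'(E)|\le\sqrt{\mathrm{KL}/2}$. The Bretagnolle--Huber inequality is $\PP(E)+\PP'(E^c)\ge\frac12e^{-\mathrm{KL}}$.

\medskip\noindent\textbf{Fact 3.} \textit{We have $R^*\ge J/(960\Delta)$.}

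\noindent\textbf{Proof.} Let $\mathcal L$ be the set of odd or the set of even $l<K$, chosen so that $\sum_{l\in\mathcal L}d_l\mu_l\ge J/2$. Put $g_l=\Delta/d_l$, $z_K=1/4$ and $z_l=z_{l+1}+2g_l$. Then $z_1=1/4+2\Delta W_{1K}\le3/4$.

Choose a sign for each $l\in\mathcal L$. Ad $l$ has CTR $(z_l+z_{l+1})/2$. Ad $l+1$ has CTR $z_l$ under the sign $+$, and $z_{l+1}$ under the sign $-$. Every other ad $k$ has CTR $z_k$. By \eqref{eq:dmin}, all these instances have $\Delta_{min}=\Delta$. Ad $l+1$ has true rank $l$ under $+$ and true rank $l+1$ under $-$. Charges are computed from the true ranks.

Fix $l\in\mathcal L$ and all the other signs, and write $g=g_l$, $d=d_l$. Let $r_\pm$ be the expected total charge of ad $l+1$ over $T$ rounds. Under $-$, its charge in a round with visibility $w$ is at least $g(w-\gamma_{l+1})_+$. Hence
\[
\E_-N_{l+1}(t)\le\gamma_{l+1}(t-1)+r_-/g.
\]
Put $y=24g(r_-+r_+)$. By \eqref{eq:kl}, $\mathrm{KL}_t(-,+)\le24g^2\gamma_{l+1}(t-1)+y$.

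The ad is charged at least $gd$ if it is in the top $l$ slots under $-$, or outside them under $+$. The Bretagnolle--Huber inequality gives
\[
y\ge12g^2d\,e^{-y}\sum_{t=0}^{T-1}e^{-24g^2\gamma_{l+1}t}\ge\frac{e^{-y}}4\min\Big\{\frac\tau d,\ \frac d{\gamma_{l+1}}\Big\}=\frac{e^{-y}}4\,(e^{\mu_l}-1).
\]
Here we used $\sum_{t=0}^{T-1}e^{-ct}\ge\frac12\min(T,1/c)$ and $g^2dT=\tau/d$. Thus $e^{\mu_l}\le1+4ye^y\le e^{5y}$, which gives $r_-+r_+\ge d_l\mu_l/(120\Delta)$.

By Fact 1, the regret is at least half the sum of all charges. Averaging over uniformly random signs, we obtain $R^*\ge\sum_{l\in\mathcal L}d_l\mu_l/(480\Delta)$. \hfill$\square$

\medskip
Call a pair of slots $1\le i<j\le K$ \emph{near} if $\gamma_i\le2\gamma_j$, and \emph{far} otherwise. Define
\[
V_0=\sum_{l<K}\ \sum_{\substack{r\ge0\\(l-r,\,l+r+1)\text{ near}}}\frac{d_l}{\gamma_lW_{l-r,\,l+r+1}},\qquad Q=\sum_{l<K}\frac{d_l^2}{\gamma_l}.
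\]

\noindent\textbf{Fact 4.} \textit{We have $R^*\ge V_0/(12288\Delta)$.}

\noindent\textbf{Proof.} \textit{The instances.} For $c\in\{0,1\}$, group the slots by the value of $\lfloor(c+\log_2(1/\gamma_l))/2\rfloor$. A slot of visibility zero forms its own group. Groups are intervals, and visibilities within a group differ by a factor of at most $4$. A near pair is separated in at most one of the two partitions. Fix a partition in which the pairs lying within groups carry at least half of $V_0$.

For a group $G=[\alpha,\beta]$, put $s_G=\Delta W_{\alpha\beta}$, with $s_G=0$ for a singleton. Set $v_K=1/4$ and $v_l-v_{l+1}=\Delta/d_l$, except that the gap just above each group $G$ is enlarged by $s_G$. Then $v_\alpha-v_\beta=s_G$, $v_1\le1/4+2\Delta W_{1K}\le3/4$ and $\Delta_{min}\ge\Delta$.

Assign these values to the ads by a uniformly random permutation. In the rest of this proof, the index $k$ refers to the ad of true rank $k$, and expectations include the permutation. Let $\bar R\le R^*$ be the expected regret.

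\textit{Exposure above the group is costly.} For $k\in G=[\alpha,\beta]$, let $Y_k=\E\sum_{t\le T}(w_k(t)-\gamma_\alpha)_+$. If ad $k$ is placed above $G$, it is promoted and its charge is at least $s_G(w_k-\gamma_\alpha)$. By Fact 1,
\begin{equation}\label{eq:Y}
\sum_Gs_G\sum_{k\in G}Y_k\le\bar R.
\end{equation}
Fix a group with at least two slots. Call $k\in G$ \emph{overexposed} at time $t$ if $\E N_k(t)>2\gamma_\alpha(t-1)$. This is a deterministic property. Since $\E N_k(t)\le\gamma_\alpha(t-1)+Y_k$, it requires $1\le t-1<Y_k/\gamma_\alpha$. The number $m_G(t)$ of overexposed ranks therefore satisfies
\begin{equation}\label{eq:over}
\sum_{t\le T}m_G(t)\le\frac1{\gamma_\alpha}\sum_{k\in G}Y_k.
\end{equation}

\textit{Close values are treated alike.} Fix a boundary $l\in[\alpha,\beta-1]$ and a round $t$, and put $p_k=\PP(\pi_k(t)\le l)$. Compare each assignment with the one in which the values $v_i$ and $v_j$ are exchanged. The ad that has rank $i$ in the first has rank $j$ in the second. Apply Pinsker's inequality and \eqref{eq:kl} to the event that this ad is in the top $l$ slots. Averaging over assignments with Jensen's inequality gives
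\begin{equation}\label{eq:pins}
|p_i-p_j|\le|v_i-v_j|\sqrt{3\big(\E N_i(t)+\E N_j(t)\big)}.
\end{equation}

For each $r\ge0$ with $[l-r,l+r+1]\subseteq G$, put $\kappa_r=v_{l-r}-v_{l+r+1}=\Delta W_{l-r,\,l+r+1}$. Call $r$ \emph{active} at time $t$ if $192\gamma_\alpha(t-1)\kappa_r^2\le1$. Let $F$ be the sum of $\kappa_r$ over the active $r$. We claim that
\begin{equation}\label{eq:window}
\E\rho_l(a(t))\ge F/4-s_G\,m_G(t).
\end{equation}
This is trivial if no $r$ is active. Otherwise let $H=[l-r,l+r+1]$ for the largest active $r$; all smaller $r$ are active too. Let $\bar v$ be the mean of the values in $H$. Then
\[
\sum_{k\in H,\,k\le l}(v_k-\bar v)=\frac F2,\qquad \sum_{k\in H}|v_k-\bar v|\le2\sum_{k\in H}|v_k-v_l|=2F.
\]
By \eqref{eq:pins}, the numbers $p_k$ of the ranks in $H$ that are not overexposed differ by at most $1/4$. They thus lie within $1/8$ of some $\bar p\in[0,1]$. Since $\sum_kp_k=l$,
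\[
\E\rho_l(a(t))=\sum_{k=1}^K\big(\I\{k\le l\}-p_k\big)(v_k-\bar v).
\]
The terms outside $H$ are nonnegative. The terms inside $H$ sum to
\[
\frac F2-\sum_{k\in H}(p_k-\bar p)(v_k-\bar v)\ge\frac F2-\frac{2F}8-s_G\,m_G(t).
\]
This proves \eqref{eq:window}.

\textit{Summation.} The assumption on $T$ gives $T\ge d_l^2/(\gamma_l\Delta^2)\ge1/(\gamma_\alpha\kappa_r^2)$. Each $r$ is therefore active in at least $1/(192\gamma_\alpha\kappa_r^2)$ of the $T$ rounds. By \eqref{eq:window}, \eqref{eq:over} and $\gamma_\alpha\le4\gamma_l$,
\[
\sum_{t\le T}\E\rho_l(a(t))\ge\sum_r\frac1{3072\,\gamma_l\kappa_r}-\frac{s_G}{\gamma_\alpha}\sum_{k\in G}Y_k.
\]
Multiply by $d_l$ and sum over the boundaries within all groups. Using $\sum_{l=\alpha}^{\beta-1}d_l\le\gamma_\alpha$ and \eqref{eq:Y}, we get $\bar R\ge V_0/(6144\Delta)-\bar R$. \hfill$\square$

\medskip\noindent\textbf{Fact 5.} \textit{For every profile, $V\le102\,Q+34\,V_0$.}

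\noindent\textbf{Proof.} Put $u_l=d_l/\sqrt{\gamma_l}$ for $1\le l<K$, and $u_l=0$ for all other integers $l$. Then $Q=\|u\|^2$, where $\|\cdot\|$ is the norm of $\ell^2(\mathbb Z)$. Define
\[
\bar u_q(x)=\frac1q\sum_{l=x}^{x+q-1}u_l,\qquad u^*(x)=\sup_{q\ge1}\bar u_q(x).
\]
The one-sided discrete Hardy--Littlewood maximal inequality \cite{hl} states that $\|u^*\|^2\le4\|u\|^2$.

\textit{Far pairs.} Fix an $i$ that has a far partner $j>i$, and let $i+m$ be the first one. Then
\[
m\,\bar u_m(i)\ge(\gamma_i-\gamma_{i+m})/\sqrt{\gamma_i}\ge\sqrt{\gamma_i}/2,
\]
so $\sqrt{\gamma_i}/m\le2u^*(i)$. By \eqref{eq:W}, the far pairs $(i,j)$ contribute to $V$ at most
\[
\sum_{j\ge i+m}\frac{d_i+d_{j-1}}{(j-i)^2}\le\frac{2d_i}m+\frac{\gamma_i}{m^2}\le8u^*(i)^2.
\]
All far pairs together contribute at most $32Q$.

\textit{Near pairs.} Put $\omega(i,j)=\big(\sum_{l=i}^{j-1}1/u_l\big)^{-1}$ for near pairs, and $\omega(i,j)=0$ for all other integers $i<j$. Shrinking the interval $[i,j]$ can only increase $\omega$. For a near pair,
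\[
\sqrt{\gamma_j}\,W_{ij}\le1/\omega(i,j)\le\sqrt{\gamma_i}\,W_{ij}.
\]
Hence near pairs contribute at most $\sum_{i<j}(u_i+u_{j-1})\,\omega(i,j)$ to $V$, and
\begin{equation}\label{eq:sigma}
\Sigma:=\sum_l\sum_{r\ge0}u_l\,\omega(l-r,l+r+1)\le\sqrt2\,V_0.
\end{equation}
We will show that
\begin{equation}\label{eq:left}
\sum_{i<j}u_i\,\omega(i,j)\le35Q+12\Sigma.
\end{equation}
The same argument with the order of the integers reversed gives this bound with $u_{j-1}$ in place of $u_i$. Together with \eqref{eq:sigma} and the bound for far pairs, this proves the Fact.

Since $\omega(i,j)\le u_i$, the pairs with $j-i\le3$ contribute at most $3Q$ to \eqref{eq:left}. Split the other pairs into classes $4q\le j-i<8q$, where $q$ runs over $1,2,4,\dots$. Put $h_q(x)=q\,\omega(x,x+3q)$. For a pair in class $q$, we have $\omega(i,j)\le\omega(x,x+3q)$ for each $x\in[i+1,i+q]$. Averaging over these $x$ shows that class $q$ contributes at most
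\begin{equation}\label{eq:class}
4\sum_xh_q(x)\,\bar u_q(x-q).
\end{equation}

We now move the average of $u$ to the middle third of the window. Let $\varepsilon_q(x)=\bar u_q(x-q)-\bar u_q(x+q)$. The harmonic mean is at most the arithmetic mean, so $h_q(x)\le q\,\omega(x+q,x+2q)\le\bar u_q(x+q)$. Using $h\varepsilon\le(h^2+\varepsilon^2)/2$, we get
\begin{equation}\label{eq:shift}
h_q(x)\,\bar u_q(x-q)\le\tfrac32\,h_q(x)\,\bar u_q(x+q)+\tfrac12\,\varepsilon_q(x)^2.
\end{equation}
Since $2\bar u_{2q}=\bar u_q+\bar u_q(\cdot+q)$, the parallelogram identity gives
\[
\|\varepsilon_q\|^2\le4\|\bar u_q-\bar u_q(\cdot+q)\|^2=16\big(\|\bar u_q\|^2-\|\bar u_{2q}\|^2\big).
\]
The right side telescopes, so $\sum_q\|\varepsilon_q\|^2\le16Q$.

Finally, $x+q\le l<x+2q$ implies $\omega(x,x+3q)\le\omega(l-q,l+q+1)$. Therefore
\[
\sum_xh_q(x)\,\bar u_q(x+q)\le\sum_lu_l\,q\,\omega(l-q,l+q+1)\le2\sum_l\sum_{q/2<r\le q}u_l\,\omega(l-r,l+r+1).
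\]
The ranges of $r$ are disjoint for different $q$, so the sum over $q$ is at most $2\Sigma$. By \eqref{eq:class} and \eqref{eq:shift}, all classes together contribute at most $12\Sigma+32Q$. This proves \eqref{eq:left}. \hfill$\square$

\medskip\noindent\textbf{Combining the bounds.} The assumption on $T$ says that $\tau/d_l\ge d_l/\gamma_l$ for every $l$. Hence $\mu_l\ge\ln(1+d_l/\gamma_l)\ge(\ln2)\,d_l/\gamma_l$, and so $J\ge Q\ln2$. By Facts 5, 3 and 4,
\[
\Psi(\gamma,\tau)=J+V\le149J+34V_0\le(149\cdot960+34\cdot12288)\,\Delta R^*\le10^6\,\Delta R^*.\tag*{$\square$}
\]

\end{document}
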